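\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{dfn}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{{\rm op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!| #1|\!|\!|}

\begin{document}

\title{Gaussian Tensor Sensing via a Fully Refitted Pursuit:\\
Linear Convergence Beyond the Restricted Isometry Range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A greedy low-rank pursuit raises the rank of its estimate in every iteration. The known linear rates for its recovery error end when this rank exceeds the order of the restricted isometry property. This paper goes past that point for the t-SVD pursuit that refits all weights between the selected left and right singular vectors. For matrices and one singular pair per iteration, this is the GECO algorithm. We consider a fixed $n_1\times n_2\times n_3$ tensor of tubal rank $r$ and $m=\kappa r(n_1+n_2)n_3\le n_1n_2n_3$ Gaussian measurements, where $\kappa$ exceeds an absolute constant. With $s\le 2r$ singular tubes per iteration, the error decreases linearly, with high probability, as long as there are at most $m/2$ weights. A number of measurements of optimal order therefore gives relative error $O(e^{-c\sqrt{(n_1+n_2)/r}})$. For $s=2r$, a well-conditioned tensor and $m\le n_3\min(n_1,n_2)^2/\ln^2(n_1n_2n_3)$, we prove a matching lower bound: as $\kappa\to\infty$, the smallest error along the run is $\kappa^{-(1+o(1))\sqrt{m/n_3}/(4r)}$. We also treat Gaussian noise, using a final refit on a second sample, and show that restricted isometry alone does not imply the convergence theorem.
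\end{abstract}

\section{Introduction}

The tensor singular value decomposition (t-SVD) and its tubal rank \cite{KM2011} carry much of low-rank matrix theory over to third-order tensors. In tensor sensing one has to recover $\Y\in\R^{n_1\times n_2\times n_3}$ of tubal rank $r$ from linear measurements $b=\Phi(\Y)\in\R^m$. Put $n=n_1+n_2$. Such a tensor has about $rnn_3$ degrees of freedom, and a constant multiple of that many Gaussian measurements suffices for exact recovery by nuclear norm minimization \cite{LFLY2018}. The same number gives the tensor restricted isometry property (TRIP) of order $O(r)$ \cite{ZWHWH2019,Xu2020}. Conditions of this order are enough for methods that cut their estimate back to a prescribed rank after each step \cite{LB2010,JMD2010,GLMNQ2023}.

Greedy pursuits work differently. They need no estimate of $r$, compute only a few singular vectors of the residual per iteration, and never discard any of them. Examples are GECO \cite{SGS2011}, orthogonal rank-one matrix pursuit \cite{WLLFDY2015}, low-rank approximation pursuit \cite{XX2017}, and Xu's tensor version of the latter \cite{Xu2020}, which selects $s$ singular tubes at a time. Their residuals converge linearly. For an underdetermined problem, however, a small residual does not imply a small error.

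To pass from the residual to the error, Theorem 4 of \cite{Xu2020} assumes TRIP of order $r_0$ and covers the iterations $k$ with $sk+r\le r_0$. The linear rates for GECO \cite{KEDN2017,AS2021} have the same limitation. They require a finite restricted condition number at the rank of the output, which is of order $r\log(1/\varepsilon)$ for accuracy $\varepsilon$. No linear map has TRIP of order above $2m/(nn_3)$. With $m=O(rnn_3)$, all these results thus end after $O(r/s)$ iterations, at a constant error. They leave open whether a pursuit keeps approaching the true tensor once its rank is too large for the measurements to identify.

We answer this question for Gaussian measurements and for the pursuit with the full weight update of GECO. The main contributions are the following, where $\kappa=m/(rnn_3)$, the tensor $\Y$ is fixed, and the first three statements hold with high probability.
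\begin{itemize}
\item Let $\kappa$ exceed an absolute constant, $m\le n_1n_2n_3$ and $s\le2r$. Then the relative error after $k$ iterations is at most $Ce^{-sk/(16r)}$ as long as $n_3(sk)^2\le m/2$ (Theorem \ref{thm:upper}). In this range of $m$, accuracy $\varepsilon$ is reached when
\begin{equation}\label{eq:sample}
m\ge Cn_3\big(rn+r^2\ln^2(1/\varepsilon)\big).
\end{equation}
So the optimal order $rnn_3$ suffices down to $\varepsilon=e^{-\sqrt{n/r}}$, whereas the analyses above need a further factor $\log(1/\varepsilon)$. To our knowledge this is new even for rank-one matrices.
\item For $s=2r$ the error contracts by a factor $O(\kappa^{-1/2})$ per iteration. For well-conditioned tensors and $m\le n_3\min(n_1,n_2)^2/\ln^2(n_1n_2n_3)$ this rate is exact (Theorem \ref{thm:lower}). This determines the best accuracy of the run, including the leading constant in the exponent as $\kappa\to\infty$ (Corollary \ref{cor:law}).
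\item Under Gaussian noise, a final refit on an independent sample brings the error down to $O(\kappa^{-1/2})$ times the noise level, plus a linearly decreasing term, provided $sk\le\sqrt{rn}$ (Theorem \ref{thm:noise}).
\item There are maps with TRIP of order $r_0$ and constant $\delta$ for which the error is arbitrarily large after $O(r_0/\delta)$ iterations (Theorem \ref{thm:trip}). Hence the first result cannot be derived from TRIP alone.
\end{itemize}
We make no claim about the scalar weight updates of \cite{WLLFDY2015,Xu2020}, or about entrywise sampling.

The proofs rest on an exact recursion for the residual. It is obtained by the Gaussian conditioning method of Bolthausen \cite{B2014} and Bayati and Montanari \cite{BM2011}. Dividing the residual by its squared norm to get orthogonal increments is the idea behind the Brownian motion analysis of orthogonal matching pursuit by Fletcher and Rangan \cite{FR2012}. The new point is that the overfitting caused by one iteration is a small fraction of the progress made in that same iteration, whatever the current rank. The lower bound compares truncated likelihoods, in the spirit of \cite{SER2018}.

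Section II collects notation and standard facts, and Section III states the algorithm. Section IV derives the recursion. Section V contains the upper and lower bounds. Section VI deals with noise and with TRIP.

\section{Notations and Preliminaries}

\subsection{Notations}

Throughout,
$$n=n_1+n_2,\qquad n_0=\min(n_1,n_2),\qquad N=n_1n_2n_3,\qquad \Delta=rnn_3,\qquad \kappa=m/\Delta,$$
and we assume $\Delta\le m\le N$. The Euclidean (Frobenius) norm is $\|\cdot\|$ and the operator norm is $\|\cdot\|_\op$. The orthogonal projector onto a subspace $S$ is $P_S$, and $P_S^\perp=I-P_S$. We write $S'\ominus S$ for the orthogonal complement of $S$ in $S'$, and $B^\dagger$ for a pseudoinverse. The positive constants $c,C$ may change from line to line. They are absolute, except that they may depend on the parameter $\theta$ where it appears.

A \emph{Gaussian map} $\Phi:\R^{n_1\times n_2\times n_3}\to\R^m$ has independent $\mathrm N(0,1/m)$ entries.

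\subsection{T-SVD in the Fourier Domain}

Let $\X^{[1]},\dots,\X^{[n_3]}$ be the frontal slices of $\X$ after the unitary discrete Fourier transform along the third dimension. Then $\|\X\|^2=\sum_f\|\X^{[f]}\|^2$. Each slice is either real or one of a complex conjugate pair. All slicewise constructions below respect this symmetry. Up to a constant factor, the t-product $*$ is slicewise matrix multiplication, and the t-SVD is the slicewise SVD \cite{KM2011}.

\begin{dfn}
\textbf{(Tubal rank and truncation)} The tubal rank of $\X$ is $\max_f{\rm rank}\,\X^{[f]}$. The truncated t-SVD $[\X]_\rho$ keeps the $\rho$ leading singular triples of every slice. It is a best approximation of tubal rank at most $\rho$.
\end{dfn}

\begin{lemma}\label{lem:trunc}
(a) $\|[\X]_\rho\|$ is the maximum of $\ip{\X}{\M}$ over unit tensors $\M$ of tubal rank at most $\rho$. In particular it is a norm of $\X$. For $\rho'\le\rho$ we have $\|[\X]_\rho\|\le\sqrt{\rho/\rho'}\,\|[\X]_{\rho'}\|$.

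(b) If $\X$ has tubal rank at most $\rho$, then $\|[\X+\W]_\rho-\X\|\le2\|[\W]_{2\rho}\|$.
\end{lemma}

\begin{proof}
Part (a) follows from von Neumann's trace inequality in each slice, the Cauchy--Schwarz inequality and the ordering of singular values. For (b), put $\M=[\X+\W]_\rho$. Expanding $\|\X+\W-\M\|^2\le\|\W\|^2$ gives $\|\M-\X\|^2\le2\ip{\W}{\M-\X}$. Now apply (a).
\end{proof}

\subsection{Gaussian Estimates}

Besides Gaussian concentration for Lipschitz functions, we use three standard facts. Let $G$ be a real $q\times p$ standard Gaussian matrix with $q\ge p$.
\begin{itemize}
\item[(G1)] With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ are within $\sqrt p+t$ of $\sqrt q$ \cite[Corollary 5.35]{V2012}.
\item[(G2)] For a fixed unit vector $u$, the variable $1/(u^T(G^TG)^{-1}u)$ is chi-square with $q-p+1$ degrees of freedom. After a rotation, it is the squared distance from one column to the span of the others.
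\item[(G3)] A standard Gaussian vector in $\R^p$ has norm at most $t\sqrt p$ with probability at most $(\sqrt e\,t)^p$.
\end{itemize}

\section{The Fully Refitted Pursuit}

Algorithm \ref{alg} has the three steps of the pursuit in \cite{Xu2020}, with two changes. The residual is formed with the adjoint $\Phi^*$ instead of a right inverse. Also, every selected left vector is paired with every selected right vector, so that the weights form a core tensor $\mathcal C$. For $n_3=s=1$ this is the basic GECO iteration \cite{SGS2011}, as stated in \cite[Algorithm 1]{AS2021}. The algorithm does not use $r$.

\begin{algorithm}[htb]
\caption{Fully Refitted Low-Rank Approximation Pursuit}\label{alg}
\begin{algorithmic}
\REQUIRE $\Phi$, the data $b$, and the number $s$ of singular tubes per iteration.
\STATE \textbf{Initialize:} $\X_0=0$, $S_0=\{0\}$, $y_0=b$, $k=1$, and empty tensors $\mathcal U,\mathcal V$.
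\WHILE{$n_3(sk)^2<m$ and $y_{k-1}\ne0$}
\STATE \textbf{Step 1:} Append the $s$ leading left and right lateral slices of the t-SVD of $\Phi^*(y_{k-1})$ to $\mathcal U$ and $\mathcal V$.
\STATE \textbf{Step 2:} Put $S_k=\{\mathcal U*\mathcal C*\mathcal V^T:\mathcal C\in\R^{sk\times sk\times n_3}\}$, and let $\X_k$ minimize $\|b-\Phi(\X)\|$ over $S_k$.
\STATE \textbf{Step 3:} Set $y_k=b-\Phi(\X_k)$ and $k\leftarrow k+1$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The loop runs while Step 2 has fewer weights than equations. Ties in Step 1 are broken by a fixed measurable rule. If the residual vanishes, all later estimates are defined to equal the last one.

Let $U_k^f$ and $V_k^f$ be the spans of the left and right vectors selected so far in slice $f$. They have dimension at most $sk$. The projector $P_{S_k}$ acts by $\X^{[f]}\mapsto P_{U_k^f}\X^{[f]}P_{V_k^f}$. This has three consequences.
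\begin{itemize}
\item[(S1)] If $\Y$ has tubal rank at most $r$, then $P^\perp_{S_k}\Y$ has tubal rank at most $2r$, for every $k$.
\item[(S2)] Every element of $S_k\ominus S_{k-1}$ has tubal rank at most $2s$, since in adapted bases each slice is supported on at most $s$ rows and $s$ columns.
\item[(S3)] $\|[P_{S_k}^\perp\X]_\rho\|\le2\|[\X]_\rho\|$ for all $\X$ and $\rho$.
\end{itemize}
Property (S1) is the reason for the full refit. It concerns the distance from $\Y$ to $S_k$. The actual error $\Y-\X_k$ can have tubal rank of order $sk$ and needs a separate argument.

\section{The Residual under Gaussian Measurements}

Let $\Phi$ be a Gaussian map and let $\Y$ be fixed. To cover noise at the same time, let
\begin{equation}\label{eq:model}
b=\Phi(\Y)+\sigma w/\sqrt m,\qquad\sigma\ge0,
\end{equation}
where $w\in\R^m$ is standard Gaussian and independent of $\Phi$. If $\sigma>0$, let $H$ be the tensor space with one more real coordinate, and put $A(\X,t)=\Phi(\X)+tw/\sqrt m$ and $\Y^+=(\Y,\sigma)$. If $\sigma=0$, let $H$ be the tensor space, $A=\Phi$ and $\Y^+=\Y\neq0$. In both cases $A$ has independent $\mathrm N(0,1/m)$ entries and $b=A\Y^+$. The tensor part of $x\in H$ is denoted by $x^\circ$.

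Define
$$d_l=\|P_{S_l}^\perp\Y\|,\qquad e_l=\|P_{S_l}^\perp\Y^+\|=\sqrt{d_l^2+\sigma^2},\qquad T_l=S_l+\R\Y^+,\qquad L_l=T_l\ominus T_{l-1}.$$
We call $l\ge0$ \emph{regular} if $n_3(sl)^2<m$ and $e_l>0$. For regular $l$ put
$$F_l=\frac{P_{S_l}^\perp\Y^+}{e_l^2},\qquad \xi_l=\frac{y_l}{\|y_l\|^2},\qquad K_l=A^*\xi_l .$$
All objects with index $-1$ are zero. Step 1 of iteration $l+1$ uses the singular vectors of $K_l^\circ$, so
\begin{equation}\label{eq:contains}
[K_l^\circ]_s\in S_{l+1}.
\end{equation}

\begin{theorem}\label{thm:rec}
On an enlarged probability space there are independent standard Gaussian vectors $g_0,g_1,\ldots\in H$ and positive variables $\chi_l$ with the following properties. Almost surely, for every regular $l$, we have $y_l\ne0$ and
\begin{equation}\label{eq:rec}
K_l=K_{l-1}+D_l+a_lP_{T_l}^\perp g_l,\qquad D_l=F_l-P_{T_l}K_{l-1},\qquad a_l=\|D_l\|/\chi_l .
\end{equation}
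Given the steps before $l$, the variable $\chi_l^2$ is chi-square with $m-\dim S_l$ degrees of freedom, and $g_l$ is standard Gaussian and independent of $\chi_l$. Moreover, with $G_l=\sum_{j\le l}a_jg_j$ and $v_l=\sum_{j\le l}a_j^2$,
\begin{equation}\label{eq:closed}
K_l=F_l+P_{T_l}^\perp G_l,\qquad D_l=F_l-F_{l-1}-P_{L_l}G_{l-1},\qquad \|y_l\|^{-2}=mv_l .
\end{equation}
If an iteration produces $e_l=0$, then almost surely $\X_l=\Y$.
\end{theorem}

\begin{proof}
Put $\eta_l=\xi_l-\xi_{l-1}$, $z_l=\eta_l/\|\eta_l\|$ and $Z_l={\rm span}(z_0,\dots,z_l)$. We reveal $A$ in the order
$$A|_{L_0},\quad A^*z_0,\quad A|_{L_1},\quad A^*z_1,\quad\dots$$
Each query is determined by the earlier answers. Suppose that $A$ has been revealed on $T$ and $A^*$ on $Z$. Then, conditionally on the answers, the block of $A$ from $T^\perp$ to $Z^\perp$ has independent $\mathrm N(0,1/m)$ entries. This follows by induction: in suitable orthonormal bases, each query reveals some rows or columns of that block and leaves the rest untouched.

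Consider step $l$. Given the past, $P_{Z_{l-1}}^\perp A|_{L_l}$ is Gaussian. Fill in the rows along $Z_{l-1}$ with auxiliary independent Gaussians. This gives a map $B_l:L_l\to\R^m$ which has independent $\mathrm N(0,1/m)$ entries given the past, and satisfies
\begin{equation}\label{eq:AB}
(A-B_l)L_l\subset Z_{l-1}\subset AT_{l-1}.
\end{equation}
Thus $\bar B_l=P_{AT_{l-1}}^\perp B_l=P^\perp_{AT_{l-1}}A|_{L_l}$ is a Gaussian matrix of size $(m-\dim T_{l-1})\times\dim L_l$. Since $\dim T_l\le m$, it is almost surely injective. By induction $A$ is injective on $T_l$. This gives $\X_l=\Y$ if $e_l=0$, and $y_l\neq0$ if $e_l>0$.

Let $l$ be regular. The normal equations give $K_l\perp S_l$ and $\ip{K_l}{\Y^+}=1$. The only element of $T_l$ with these two properties is $F_l$. Hence $P_{T_l}K_l=F_l$ and $P_{T_{l-1}}K_l=F_{l-1}=P_{T_{l-1}}K_{l-1}$. It follows that
$$\eta_l\in AT_l\ominus AT_{l-1}={\rm range}\,\bar B_l,\qquad \bar B_l^*\eta_l=P_{T_l}A^*\eta_l=D_l\in L_l .$$
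The vector $D_l$ is determined by the past. It is nonzero: $D_0=F_0$, and for $l\ge1$ we have $P_{S_l}D_l=-P_{S_l}K_{l-1}\ne0$ by (\ref{eq:contains}). Here $K_{l-1}^\circ\ne0$ follows from $\ip{K_{l-1}}{\Y}=1$ if $\sigma=0$, and holds almost surely by (\ref{eq:rec}) at step $l-1$ if $\sigma>0$. Therefore
\begin{equation}\label{eq:eta}
\eta_l=\bar B_l(\bar B_l^*\bar B_l)^{-1}D_l,\qquad\|\eta_l\|^2=m\|D_l\|^2/\chi_l^2=ma_l^2,
\end{equation}
where $\chi_l$ has the stated law by (G2).

Since $z_l\perp Z_{l-1}$, the vector $\sqrt m\,P_{T_l}^\perp A^*z_l$ is standard Gaussian in $T_l^\perp$, given the past and $B_l$. Complete it to $g_l$ with an auxiliary Gaussian vector in $T_l$. Then
\begin{equation}\label{eq:Az}
A^*z_l=D_l/\|\eta_l\|+P_{T_l}^\perp g_l/\sqrt m ,
\end{equation}
which is (\ref{eq:rec}). After the last regular step we draw the $g_l$ independently. Summing (\ref{eq:rec}) and applying $P_{T_l}^\perp$ gives the first identity in (\ref{eq:closed}), and the second follows from it. The third holds because the $\eta_j$ are orthogonal.
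\end{proof}

The coefficients $a_j$ depend on the earlier $g_i$, so we need a bound that is uniform in the coefficients. For $x\in H$ let $\tn x$ be $\|[x^\circ]_1\|$ plus the absolute value of the extra coordinate, if there is one. By Lemma \ref{lem:trunc}, if $u\in H$ and $u^\circ$ has tubal rank at most $\rho$, where $\rho\ge1$, then
\begin{equation}\label{eq:dual}
|\ip xu|\le\sqrt\rho\,\tn x\,\|u\| .
\end{equation}
Note also that the algorithm makes at most $\sqrt{m/n_3}\le n$ iterations.

\begin{lemma}\label{lem:unif}
There is an absolute constant $C_0$ such that, with probability at least $1-e^{-n}$,
$$\tn{\textstyle\sum_{l=0}^nc_lg_l}\le C_0\sqrt{nn_3}\,\|c\|\qquad\text{for all }c\in\R^{n+1}.$$
\end{lemma}

\begin{proof}
We have $\|[\X]_1\|^2=\sum_f\|\X^{[f]}\|_\op^2$. Fix $f$. The supremum of $|\sum_lc_lu^*(g_l^\circ)^{[f]}v|$ over unit vectors $c,u,v$ is at most twice the maximum over $\frac16$-nets of the three spheres. This is a maximum of $e^{Cn}$ Gaussian variables with second moment one, so its second moment is at most $Cn$. The extra coordinate contributes the length of a standard Gaussian vector in $\R^{n+1}$. Thus the supremum of the left side over unit $c$ has mean at most $C\sqrt{nn_3}$. It is a $2$-Lipschitz function of $(g_0,\dots,g_n)$, and concentration completes the proof.
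\end{proof}

The next lemma is needed only for the negative results.

\begin{lemma}\label{lem:generic}
Let $\sigma=0$, let $l$ be regular, and let $2s(l+1)\le n_0$. Almost surely, every slice of $K_l$ has distinct singular values, and iteration $l+1$ raises the dimension of each $U_l^f$ and $V_l^f$ by exactly $s$.
\end{lemma}

\begin{proof}
Condition on the past and on $\chi_l$. By (\ref{eq:rec}), $K_l$ has a density on a hyperplane of $S_l^\perp$ that avoids the origin. After multiplication by an independent scalar with a density, each slice $X$ therefore has a density on the space of matrices with $P_UXP_V=0$, where $U=U_l^f$ and $V=V_l^f$.

Any matrix can be moved into this space by a unitary factor on the left, because $\dim U+\dim V\le n_0$. So the polynomial map $X\mapsto X^*X$ on this space covers the manifold of positive semidefinite matrices of rank $n_0$. By Sard's theorem it is a submersion at some point, hence almost everywhere. Thus $X^*X$ has a density on that manifold. Repeated nonzero eigenvalues form a null set there, and so do the matrices whose leading $s$-dimensional eigenspace meets $V$ nontrivially. The same argument applies to $XX^*$ and $U$.
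\end{proof}

\section{Convergence Analysis}

\subsection{Linear Convergence}

Fix $\theta\in(0,1)$. We call $k$ \emph{admissible} if $n_3(sk)^2\le(1-\theta)m$.

\begin{theorem}\label{thm:upper}
There are constants $c,C>0$, depending only on $\theta$, such that the following holds. Let $\Y$ be a fixed tensor of tubal rank at most $r$, let $1\le s\le2r$, let $\Phi$ be a Gaussian map with $Crnn_3\le m\le N$, and let $b=\Phi(\Y)$. With probability at least $1-Ce^{-c\sqrt n}$, Algorithm \ref{alg} satisfies, for all admissible $k\geq1$,
\begin{equation}\label{eq:upper1}
\|\Y-\X_k\|\le Ce^{-sk/(16r)}\|\Y\| .
\end{equation}
If $s=2r$, then on the same event and for the same $k$,
\begin{equation}\label{eq:upper2}
\|\Y-\X_k\|\le(C/\kappa)^{k/2}\|\Y\| .
\end{equation}
\end{theorem}

With $\theta=1/2$, the bound (\ref{eq:upper1}) gives (\ref{eq:sample}). The proof uses two lemmas. The first controls the selected subspaces, and the second controls the weights.

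Let $\mathcal E$ be the event that the bound of Lemma \ref{lem:unif} holds and that $\theta m/2\le\chi_l^2\le2m$ for all regular admissible $l$. By (G1), its probability is at least $1-Ce^{-cn}$. Put
$$\tau=\frac{2C_0}{\sqrt{\theta\kappa}},\qquad h_l=\frac{d_l}{e_l},\qquad \pi_l=1-\frac{e_l^2}{e_{l-1}^2}.$$
We take $\kappa$ so large that $\tau\le1/200$. The number $\pi_l$ is the relative progress of iteration $l$. Without noise, $h_l=1$.

\begin{lemma}\label{lem:sub}
Consider the model (\ref{eq:model}), with $\Y$ of tubal rank at most $r$ and $s\le2r$. Let $k$ be admissible. Suppose that $\mathcal E$ holds, and that $e_l>0$ and $h_l\ge100\tau$ for all $l<k$. Then for $1\le l\le k$,
\begin{equation}\label{eq:progress}
\pi_l\ge\frac{s\,h_{l-1}^2}{4r}.
\end{equation}
If $e_l>0$, then also
\begin{equation}\label{eq:overfit}
\|P_{L_l}x\|\le\frac{5\sqrt{r\pi_l}}{h_{l-1}}\,\tn x\qquad\text{for all }x\in H,
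\end{equation}
\begin{equation}\label{eq:inv}
\frac1{4e_l^2}\le mv_l\le\frac4{\theta e_l^2}.
\end{equation}
If $\sigma=0$ and $s=2r$, then $e_l\le16\tau e_{l-1}$.
\end{lemma}

\begin{proof}
The bound (\ref{eq:inv}) holds for $l=0$, since $mv_0=m/(e_0^2\chi_0^2)$. Assume it for $l-1$. Write $F=F_{l-1}$, $G=G_{l-1}$ and $h=h_{l-1}$. As $\|F\|=1/e_{l-1}$, Lemma \ref{lem:unif} gives
\begin{equation}\label{eq:noise}
\sqrt r\,\tn G\le C_0\sqrt{mv_{l-1}/\kappa}\le\tau\|F\| .
\end{equation}

\emph{Progress.} The space $T_{l-1}$ is the orthogonal sum of $S_{l-1}$ and $\R F$. So (\ref{eq:closed}) gives
$$K_{l-1}^\circ=\lambda F^\circ+\W,\qquad \lambda=1-\frac{\ip GF}{\|F\|^2},\qquad\W=P_{S_{l-1}}^\perp G^\circ .$$
By (S1), $F^\circ$ has tubal rank at most $2r$, and its norm is $h\|F\|$. By (\ref{eq:dual}), (S3) and (\ref{eq:noise}),
$$|\lambda-1|\le\sqrt2\,\tau\le\tfrac12,\qquad\|[\W]_\rho\|\le2\tau\sqrt{\rho/r}\,\|F\| .$$
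Let $\M$ be $[K^\circ_{l-1}]_s$ scaled to norm one. It lies in $S_l$, and Lemma \ref{lem:trunc}(a) gives
$$\lambda\ip{F^\circ}{\M}\ge\|[K_{l-1}^\circ]_s\|-\|[\W]_s\|\ge\lambda\|[F^\circ]_s\|-2\|[\W]_s\| .$$
Hence
$$\sqrt{\pi_l}=\frac{\|P_{S_l}F\|}{\|F\|}\ge\sqrt{\frac sr}\Big(\frac h{\sqrt2}-8\tau\Big)\ge\frac h2\sqrt{\frac sr},$$
which is (\ref{eq:progress}). If $\sigma=0$ and $s=2r$, Lemma \ref{lem:trunc}(b) gives $\|[K_{l-1}]_s-\lambda F\|\le8\tau\|F\|$. Therefore $e_l/e_{l-1}=\|P_{S_l}^\perp F\|/\|F\|\le16\tau$.

\emph{Overfitting.} Let $e_l>0$ and let $u\in L_l$ be a unit vector. Since $u\in T_l$ and $u\perp S_{l-1}$, we can write
$$u=u'+tF_l/\|F_l\|,\qquad u'\in S_l\ominus S_{l-1},\qquad\|u'\|^2+t^2=1 .$$
Since $u\perp\Y^+$, we have $te_l=-\ip{u'}{\Y^+}$. The projection of $\Y^+$ onto $S_l\ominus S_{l-1}$ has squared norm $e_{l-1}^2-e_l^2$. Thus $t^2e_l^2\le(1-t^2)(e_{l-1}^2-e_l^2)$, that is, $t^2\le\pi_l$. By (S1), (S2) and (\ref{eq:dual}),
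$$|\ip xu|\le\big(\sqrt{2s}+\sqrt{2r\pi_l}\big)\tn x .$$
Inserting $s\le4r\pi_l/h^2$ gives (\ref{eq:overfit}).

\emph{Closing the induction.} We have $\ip{F_l}{F}=e_{l-1}^{-2}$, so
$$\|F_l-F\|^2=e_l^{-2}-e_{l-1}^{-2}\ge\pi_l\|F\|^2 .$$
By (\ref{eq:overfit}) and (\ref{eq:noise}),
$$\|P_{L_l}G\|\le\frac{5\tau}h\sqrt{\pi_l}\,\|F\|\le\frac1{20}\|F_l-F\| .$$
By (\ref{eq:closed}), $\|D_l\|^2$ is therefore between $\frac12$ and $2$ times $e_l^{-2}-e_{l-1}^{-2}$. On $\mathcal E$, the increment $m(v_l-v_{l-1})=m\|D_l\|^2/\chi_l^2$ is between $\frac14$ and $\frac4\theta$ times the same quantity. This proves (\ref{eq:inv}) for $l$.
\end{proof}

By (\ref{eq:closed}) and (\ref{eq:inv}), the residual stays comparable to $e_k$. It remains to show that the least squares weights do not spoil this. The difficulty is that $S_k$ depends on $\Phi$ and consists of tensors far outside the TRIP range.

\begin{lemma}\label{lem:weights}
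Under the assumptions of Theorem \ref{thm:upper}, there is an event contained in $\mathcal E$, of probability at least $1-Ce^{-c\sqrt n}$, on which every regular admissible $k$ satisfies
$$\|\Y-\X_k\|\le C\,e_k\exp(C\Pi_k/\kappa),\qquad\Pi_k=\pi_1+\dots+\pi_k .$$
\end{lemma}

\begin{proof}
We use the notation from the proof of Theorem \ref{thm:rec}. Let $B$ be the map on $T_k$ that equals $B_l$ on $L_l$. Choose an orthonormal basis of each $L_l$ before $B_l$ is revealed. The columns of $B$ are then the first terms of a sequence of independent $\mathrm N(0,I/m)$ vectors, and there are at most $(1-\theta)m+1$ of them. By (G1), with probability at least $1-Ce^{-cm}$, we have $\|B^\dagger\|_\op\le4/\theta$ for all admissible $k$. We work on this event and on $\mathcal E$.

\emph{A triangular system.} By (\ref{eq:AB}), $BT_j=AT_j$ and $(A-B)T_j\subset Z_{j-1}$. Let $x_j=B^\dagger z_j\in T_j$. Then $Ax_j=z_j+P_{Z_{j-1}}Ax_j$. The error $x=\Y-\X_k$ lies in $T_k$, and $Ax=y_k\in Z_k$. So $Bx\in Z_k$, which means that $x=\sum_{j\le k}t_jx_j$ with $\|x\|\le(4/\theta)\|t\|$. In the orthonormal basis $z_0,\dots,z_k$, the equation $Ax=y_k$ reads
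$$(I+\Gamma)t=y_k ,$$
where $\Gamma$ is strictly upper triangular with columns $P_{Z_{j-1}}Ax_j$.

Let $\mu_0,\dots,\mu_k$ be the squared singular values of $I+\Gamma$. Their product is $1$ and their sum is $k+1+\|\Gamma\|^2$. Hence $\sum_i(\mu_i-1-\ln\mu_i)=\|\Gamma\|^2$. All terms are nonnegative, so $\mu_i\ge\exp(-1-\|\Gamma\|^2)$; this is a form of Carleman's resolvent inequality. Since $\|y_k\|\le2e_k$ by (\ref{eq:closed}) and (\ref{eq:inv}),
\begin{equation}\label{eq:carleman}
\|x\|\le Ce_k\exp(\|\Gamma\|^2/2).
\end{equation}

\emph{Two operator bounds.} For $l<j$, (\ref{eq:Az}) gives $P_{L_j}A^*z_l=P_{L_j}g_l/\sqrt m$. By (\ref{eq:overfit}) and Lemma \ref{lem:unif},
\begin{equation}\label{eq:block}
\|P_{Z_{j-1}}A|_{L_j}\|_\op\le5C_0\sqrt{\pi_j/\kappa}.
\end{equation}
Moreover $\|P_{L_j}A^*z_j\|=\chi_j/\sqrt m\le\sqrt2$, and $P_{L_j}A^*z_l=0$ for $l>j$. Separating the diagonal blocks from the others, we get
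\begin{equation}\label{eq:whole}
\|P_{Z_k}A|_{T_k}\|_\op\le\sqrt2+5C_0\sqrt{\Pi_k/\kappa}.
\end{equation}

\emph{The columns of $\Gamma$.} For $j\ge1$ let $u_j=\bar B_j^\dagger z_j\in L_j$. Then $x_j=u_j-(B|_{T_{j-1}})^\dagger B_ju_j$, as one checks by applying $B$. In particular $\|u_j\|\le\|x_j\|\le4/\theta$. Column $j$ of $\Gamma$ is
$$P_{Z_{j-1}}Au_j-M_jB_ju_j,\qquad M_j=P_{Z_{j-1}}A\,(B|_{T_{j-1}})^\dagger .$$
The matrix $M_j$ is determined before step $j$. It has rank at most $j$ and vanishes on $(AT_{j-1})^\perp$. So $M_jB_j$ involves only $P_{AT_{j-1}}B_j$. Given the past, this block is independent of $\bar B_j$, and hence of $u_j$ by (\ref{eq:eta}). Thus, given the past and $u_j$, the vector $M_jB_ju_j$ is centered Gaussian with covariance $\|u_j\|^2M_jM_j^*/m$. Since $j\le\sqrt m$, Gaussian concentration gives
$$\|M_jB_ju_j\|^2\le\|M_j\|_\op^2\|u_j\|^2\,\frac{(\sqrt j+m^{1/4})^2}m\le\frac{4\|M_j\|_\op^2\|u_j\|^2}{\sqrt m}$$
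for all $j$, except with probability at most $\sqrt m\,e^{-\sqrt m/2}$. By (\ref{eq:whole}), $\|M_j\|_\op^2\le C(1+\Pi_k/\kappa)$. Summing over $j\le k\le\sqrt m$ and using (\ref{eq:block}), we obtain $\|\Gamma\|^2\le C(1+\Pi_k/\kappa)$. Now (\ref{eq:carleman}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We may assume $\Y\ne0$. If $e_l=0$ for some $l\le k$, then $\X_k=\Y$. Otherwise Lemmas \ref{lem:sub} and \ref{lem:weights} apply with $h_l=1$. We have $e_k\le\|\Y\|e^{-\Pi_k/2}$ and $\Pi_k\ge sk/(4r)$. For large $\kappa$ the error is therefore at most $C\|\Y\|e^{-\Pi_k/4}$, which gives (\ref{eq:upper1}). For $s=2r$ we use $e_k\le(16\tau)^k\|\Y\|$ and $\Pi_k\le k$, which gives (\ref{eq:upper2}).
\end{proof}

\subsection{A Matching Lower Bound}

For a tensor of tubal rank $r$, we measure its conditioning by
$$\omega=\sqrt{rn_3}\,\min_f\sigma_r(\Y^{[f]})/\|\Y\|\in[0,1],$$
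where $\sigma_r$ is the $r$-th largest singular value.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds. Let $\Y$ be a fixed tensor of tubal rank $r$, let $s\ge1$, and let $b=\Phi(\Y)$ for a Gaussian map with
\begin{equation}\label{eq:range}
rnn_3\le m\le n_3(n_0/\ln N)^2 .
\end{equation}
With probability at least $1-Ce^{-c\sqrt n}$, every $k\ge1$ with $n_3(sk)^2<m$ satisfies
$$\|\Y-\X_k\|\ge\|P_{S_k}^\perp\Y\|\ge\omega\,(c/\kappa)^{k/2}\|\Y\| .$$
\end{theorem}

\begin{proof}
We may assume that $\|\Y\|=1$, that $\omega>0$ and that $n$ is large. By (\ref{eq:range}), both $r$ and $sk$ are at most $n_0/\ln N$. The idea is that each residual carries only a limited amount of information about $\Y$.

\emph{Step 1: a random target.} By Lemma \ref{lem:generic}, ties have probability zero. So the algorithm commutes with unitary changes of basis on the two sides of each slice, and these preserve the law of $\Phi$. We may therefore assume that $\Y^{[f]}=O_f\Sigma_fO_f'^*$, where $\Sigma_f$ is fixed and $O_f,O_f'$ are uniformly random frames with $r$ columns. The frames are independent of $\Phi$ and, up to conjugate symmetry, of each other.

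Let $\hat K_l=K_l/\|K_l\|$, and call $(\hat K_0,\hat K_1,\dots)$ the transcript. The space $S_l$ is a function of $\hat K_0,\dots,\hat K_{l-1}$ alone. Also $K_{l-1}=\hat K_{l-1}/\ip{\hat K_{l-1}}{\Y}$. Hence (\ref{eq:rec}) describes the law of $\hat K_l$ given $\Y$ and the earlier transcript. We compare it with a law that does not involve $\Y$.

\emph{Step 2: a net for the mean.} Apply $P_{S_l}^\perp$ to (\ref{eq:rec}) and divide by $a_l$. This gives
$$x:=K_l/a_l=\mu+P_{T_l}^\perp g_l,\qquad\mu=\alpha P_{S_l}^\perp\hat K_{l-1}+\beta F_l/\|F_l\| ,$$
with $\alpha=\|K_{l-1}\|/a_l$ and $|\beta|\le\|D_l\|/a_l=\chi_l$. For $l=0$ the first term of $\mu$ is absent. By (\ref{eq:contains}), $\|D_l\|\ge\|P_{S_l}K_{l-1}\|\ge\|K_{l-1}\|/\sqrt n$, so $\alpha\le\sqrt n\,\chi_l$.

We claim that there is a set $\mathcal N_l\subset S_l^\perp$, determined by the earlier transcript, with
\begin{equation}\label{eq:net}
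|\mathcal N_l|\le(C\kappa)^{\Delta/2},
\end{equation}
such that every possible $\mu$ with $\chi_l\le2\sqrt m$ is within $\sqrt\Delta$ of a point $\tilde\mu\in\mathcal N_l$.

To see this, let $U,V$ be orthonormal bases of $U_l^f,V_l^f$. Slice $f$ of $\beta F_l/\|F_l\|$ has the form
$$QC_1V^*+UC_2Q'^*+QC_3Q'^* .$$
Here $Q\perp U$ and $Q'\perp V$ are frames with $r$ columns, whose spans contain the column space of $P_U^\perp\Y^{[f]}$ and the row space of $\Y^{[f]}P_V^\perp$. Over all slices, the matrices $C_i$ have total norm at most $2\sqrt m$. The frames have $\Delta$ real entries in all, so they have a net of size $(C\kappa)^{\Delta/2}$ at precision $c/\sqrt\kappa$ in the largest operator norm. The $C_i$ have at most $(2rsl+r^2)n_3\le2\Delta/\ln N$ real entries. Since $\kappa\le N$, they have a net of size $e^{C\Delta}$ at precision $c\sqrt\Delta$. So does the interval $[0,2\sqrt{mn}]$ for $\alpha$. Combining these nets and projecting onto $S_l^\perp$ proves the claim.

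Call step $l$ \emph{good} if
$$1\le\chi_l\le2\sqrt m,\qquad\|g_l\|\le2\sqrt N,\qquad\ip{P_{T_l}^\perp g_l}{\mu-\tilde\mu}\le\Delta,\qquad\|K_l\|\le e^n\|F_l\| .$$
We only need steps with $n_3s^2(l+1)^2<m$, and for these $m-\dim S_l\ge\sqrt m$. By (G1), (G3) and the Gaussian tail bound, the first three conditions hold at all such regular steps, except with probability $Ce^{-c\sqrt n}$. They imply the fourth. Indeed, $\|D_l\|\le\|F_l\|+\|K_{l-1}\|$ and $\|F_l\|$ is nondecreasing. So by (\ref{eq:rec}), the quantity $1+\|K_l\|/\|F_l\|$ is at most $(2+2\sqrt N)^{l+1}\le N^{l+1}\le e^n$.

\emph{Step 3: comparison of densities.} Let $p=\dim S_l^\perp$, and let $\varphi$ be the standard Gaussian density on $S_l^\perp$. Let $q_l$ be the density, on the unit sphere of $S_l^\perp$, of the direction of a uniform point of $\mathcal N_l$ plus a standard Gaussian vector. It does not involve $\Y$.

Given $\Y$, the earlier transcript and $\chi_l$, the vector $x$ has density $\sqrt{2\pi}\,\varphi(x-\mu)$ on a hyperplane at distance $\|F_l\|/a_l$ from the origin. By central projection, $\hat K_l=x/\|x\|$ has density
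$$\sqrt{2\pi}\,\varphi(x-\mu)\,\|x\|^{p-1}\,\|K_l\|/\|F_l\| .$$
At a good step, $\varphi(x-\mu)\le e^{2\Delta}\varphi(x-\tilde\mu)$ and $\|x-\tilde\mu\|\le3\sqrt N$. Restricting the radial integral to an interval of length $1/N$, we find
$$q_l(\hat K_l)\ge\frac1{|\mathcal N_l|}\int_{\|x\|}^{\|x\|+1/N}\varphi(t\hat K_l-\tilde\mu)\,t^{p-1}dt\ge\frac{c\,\varphi(x-\tilde\mu)\|x\|^{p-1}}{N|\mathcal N_l|}.$$
Now use (\ref{eq:net}) and $Ne^n\le e^{C\Delta}$, and integrate over $\chi_l$. The law of $\hat K_l$, restricted to a good step, has density at most $(C\kappa)^{\Delta/2}q_l$.

Multiply these bounds for $l<k$. Under the product of the kernels $q_l$, the transcript is independent of $\Y$. Therefore
\begin{equation}\label{eq:change}
\mathbb P(\text{steps }0,\dots,k-1\text{ are regular and good, and }e_k\le\varepsilon)\le(C\kappa)^{k\Delta/2}\sup_S\mathbb P(\|P_S^\perp\Y\|\le\varepsilon).
\end{equation}
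The supremum is over fixed spaces $S$ given by subspaces $U^f,V^f$ of dimension $sk$.

\emph{Step 4: a small ball estimate.} Realize $O_f$ as the polar factor of slice $J_f$ of a standard Gaussian $n_1\times r\times n_3$ tensor, and $O_f'$ in the same way from $J_f'$. The event that all $J_f,J_f'$ have operator norm at most $C\sqrt n$ is independent of $\Y$ and has probability at least $4^{-n_3}$. If this event holds and $\|P_S^\perp\Y\|\le\varepsilon$, then the definition of $\omega$ gives
$$\sum_f\big(\|P_{U^f}^\perp J_f\|^2+\|P_{V^f}^\perp J_f'\|^2\big)\le Cn\sum_f\big(\|P_{U^f}^\perp O_f\|^2+\|P_{V^f}^\perp O_f'\|^2\big)\le C\Delta\,\varepsilon^2/\omega^2 .$$
The left side is chi-square with $\Delta'=rn_3(n-2sk)\ge\Delta(1-1/\ln N)$ degrees of freedom. By (G3), the supremum in (\ref{eq:change}) is at most $(C\varepsilon/\omega)^{\Delta'}$.

Finally, $\kappa^{\Delta}\le e^\Delta\kappa^{\Delta'}$ because $\kappa\le N$. For $\varepsilon=\omega(c/\kappa)^{k/2}$ with $c$ small, the right side of (\ref{eq:change}) is thus at most $e^{-k\Delta/2}$. If the claimed bound first fails at $k$, then all earlier steps are regular. Summing over $k$ and adding the probability of a step that is not good completes the proof.
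\end{proof}

\begin{cor}\label{cor:law}
Let $s=2r$ and $b=\Phi(\Y)$. Consider any sequence of Gaussian problems that satisfy (\ref{eq:range}), with $\Y$ of tubal rank $r$, $\omega$ bounded away from zero, and $\kappa\to\infty$. With probability tending to one, the estimates of Algorithm \ref{alg} satisfy
$$\min_k\frac{\|\Y-\X_k\|}{\|\Y\|}=\kappa^{-(1+o(1))\sqrt{m/n_3}/(4r)} .$$
\end{cor}

\begin{proof}
Put $k_*=\sqrt{m/n_3}/(2r)=\frac12\sqrt{\kappa n/r}$. Both $k_*$ and $n$ tend to infinity. The algorithm makes fewer than $k_*$ iterations, so Theorem \ref{thm:lower} gives the lower bound. For the upper bound, apply (\ref{eq:upper2}) at $k=\lfloor\sqrt{1-\theta}\,k_*\rfloor$ and let $\theta$ tend to zero slowly.
\end{proof}

\section{Noisy Measurements and TRIP}

\subsection{Noisy Measurements}

With noise, the pursuit eventually selects directions that fit the noise. This cannot increase the distance from $\Y$ to $S_k$, because the spaces are nested. One refit on fresh data then gives a good estimate for a wide range of stopping times.

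\begin{theorem}\label{thm:noise}
Consider the model (\ref{eq:model}) with a fixed $\Y$ of tubal rank at most $r$, $s\le2r$ and $Crnn_3\le m\le N$. Fix $k$ with $sk\le\sqrt{rn}$. Let $\tilde\X_k$ be the least squares fit over $S_k$ to a second, independent sample of size $m$ from the same model. With probability at least $1-Ce^{-cn}$,
$$\|\Y-\tilde\X_k\|\le2e^{-sk/(8r)}\|\Y\|+C\sigma\sqrt{rnn_3/m}.$$
\end{theorem}

For matrices, the last term has the minimax order \cite{CP2011}. It does not grow with the rank $sk$ of the estimate.

\begin{proof}
Take $\theta=1/2$ and work on $\mathcal E$. The index $k$ is admissible, since $n_3(sk)^2\le\Delta$. If $e_l=0$ for some $l<k$, the run stops, we keep $S_k=S_l$, and $d_k=0$. If $h_l<100\tau$ for some $l<k$, then $d_k\le d_l\le200\tau\sigma$. Otherwise (\ref{eq:progress}) gives $d_{l-1}^2-d_l^2=\pi_le_{l-1}^2\ge sd_{l-1}^2/(4r)$ for all $l\le k$. In every case,
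$$d_k\le e^{-sk/(8r)}\|\Y\|+C\sigma/\sqrt\kappa .$$
Now condition on $S_k$, and let $\tilde\Phi$ be the second map. The second data vector is $\tilde\Phi(P_{S_k}\Y)$ plus a $\mathrm N(0,e_k^2I/m)$ vector that is independent of $\tilde\Phi|_{S_k}$. Since $\dim S_k\le\Delta$, (G1) gives $\|\tilde\X_k-P_{S_k}\Y\|\le Ce_k/\sqrt\kappa$ with probability at least $1-Ce^{-cn}$. It remains to use $e_k\le d_k+\sigma$.
\end{proof}

\subsection{TRIP Does Not Suffice}

\begin{dfn}
\textbf{(TRIP)} \cite{ZWHWH2019,Xu2020} The constant $\delta_\rho(\Phi)$ is the supremum of $\big|\|\Phi(\X)\|^2-1\big|$ over unit tensors of tubal rank at most $\rho$, where $\rho\le n_0$.
\end{dfn}

The tensors of tubal rank at most $\rho$ contain a subspace of dimension $\rho\max(n_1,n_2)n_3$. So every map has $\delta_\rho\ge1$ once $\rho>2\kappa r$. Theorem \ref{thm:upper}, in contrast, follows the pursuit up to tubal rank of order $\sqrt{\kappa rn}$. The next result shows that no better use of TRIP could close this gap.

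\begin{theorem}\label{thm:trip}
Let $n_3=r=s=1$, $r_0\ge1$, $\delta\in(0,1)$ and $k=\lceil16r_0/\delta\rceil$. For all sufficiently large $n_1=n_2$, every rank-one matrix $\Y$ of norm one and every $\Lambda>0$, there is a map $\Phi'$ with $m=O(kn/\delta^2)$ and $\delta_{r_0}(\Phi')\le\delta$ for which Algorithm \ref{alg}, run on $b=\Phi'(\Y)$, gives $y_k=0$ and $\|\Y-\X_k\|\ge\Lambda$.
\end{theorem}

\begin{proof}
A Gaussian map $\Phi$ with $m=\lceil Ckn/\delta^2\rceil$ has $\delta_{2k}(\Phi)\le\delta/8$ with high probability \cite{CP2011}. For large $n$, Theorem \ref{thm:lower} and Lemma \ref{lem:generic} let us fix such a $\Phi$ whose run has $\Y\notin S_k$ and $\dim U_k^1=\dim V_k^1=k$.

The functional $\X\mapsto\ip{y_l}{\Phi\X}$ vanishes on $S_l$ but not on $S_{l+1}$. So these functionals, for $0\le l<k$, are linearly independent on $S_k$. Choose $\X'\in S_k$ such that all of them vanish at $\Y-\X'$.

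Let $\W$ be an extreme point of the operator norm unit ball of their common kernel in $S_k$. Suppose that $j$ of the singular values of its $k\times k$ core are less than one. Small perturbations within the corresponding $j\times j$ block keep the operator norm at most one, so extremality forces $j^2\le k$. Hence $\|\W\|^2\ge k-\sqrt k\ge k/2$. For a unit matrix $\M$ of rank at most $r_0$, polarization gives $|\ip{\Phi\M}{\Phi\W}|\le\sqrt{r_0}+\delta\|\W\|/8$. Therefore
$$\frac{\ip{\Phi\M}{\Phi\W}^2}{\|\Phi\W\|^2}\le\frac87\Big(\sqrt{\frac{2r_0}k}+\frac\delta8\Big)^2\le\frac\delta3 .$$
Put $\mathcal Q=\Y-\X'+t\W$, $u=\Phi\mathcal Q/\|\Phi\mathcal Q\|$ and $\Phi'=(I-uu^T)\Phi$. For large $t$ we have $\|\mathcal Q\|\ge\Lambda$, and $\ip u{\Phi\M}^2\le\delta/2$ for all such $\M$. Thus $\delta_{r_0}(\Phi')\le\delta$.

For $l<k$ we have $u\perp y_l$. So $\Phi'(\Y-\X_l)=y_l$ and $\Phi'^*y_l=\Phi^*y_l\perp S_l$. By induction, the run with $\Phi'$ has the same residuals $y_0,\dots,y_{k-1}$ and selects the same space $S_k$. This space contains $\Y-\mathcal Q$, and $\Phi'\mathcal Q=0$, so the residual at iteration $k$ vanishes. The map $\Phi$ is injective on $T_k$, so the kernel of $\Phi'$ in $T_k$ is $\R\mathcal Q$. Since $\Y\notin S_k$, the only minimizer is $\Y-\mathcal Q$, and its error is $\|\mathcal Q\|\ge\Lambda$.
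\end{proof}

\section{Conclusion}

For a fixed tensor and Gaussian measurements of optimal order, the fully refitted t-SVD pursuit converges linearly long after its rank has left the TRIP range. What limits the run is the number of weights, $n_3(sk)^2$, which must stay below $m$. For $s=2r$, a well-conditioned tensor and $m$ in the range (\ref{eq:range}), the rate is exact up to a constant factor per iteration. The proofs rely on the rotation invariance of the measurements. Whether the same behavior holds for general subgaussian maps or for entrywise sampling remains open.

\end{document}
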